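# Protecting Geolocation Privacy by Splitting Photo Collections

Claude

*Autonomous unpublished manuscript*

## Abstract

A collection of photos can reveal where it was taken even when its individual photos do not. Yang, Chakrabarti and Vorobeychik counter this by deleting photos. We ask whether one can instead keep every photo and split the collection into $r$ albums that cannot be linked to each other. In their model, we show that a number of albums independent of the collection size removes the effect of aggregation entirely: no adversary locates an album more accurately than a single photo. With $M$ locations, $2^{M-1}$ albums are sufficient for this, and can be necessary. We then determine the trade-off for fewer albums. If one photo carries at most $I$ nats about its location, the worst-case excess of top-$k$ accuracy over the single-photo level is $(1+o(1))\,kI/\log r$ as $r\to\infty$. Our methods assign each photo on arrival, while our lower bounds also cover methods that see the whole collection.

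## 1 Introduction

The threat that photos pose to location privacy comes largely from aggregation. Yang, Chakrabarti and Vorobeychik (2020) report a classifier over 512 regions with top-1 accuracy 0.20 on one photo, and 0.97 on sixteen random photos from the same region. They delete as few photos as possible to push the true location out of the top $k$. On such collections, this costs about a third of the photos for $k=1$ and almost half for $k=5$.

These numbers suggest another remedy. A user could publish everything, but in several albums, posted under different pseudonyms or shown to audiences that do not collude. One album per photo certainly prevents aggregation. Our question is **how many albums are really needed**.

One might expect the number to grow with the collection, since a large album is a large sample. It does not. The user knows the true location, and can compose each album so that its distribution is exactly the same for a whole set of locations.

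Let $\alpha_k$ be the best top-$k$ accuracy on one photo, and let $I$ be the mutual information between a photo and its location. We prove three results.

1. With $2^{M-1}$ albums, accuracy can be held at exactly $\alpha_k$, for all $k$ and all collection sizes at once. Neither the accuracy nor the number of albums can be improved in general (Theorems 1 and 4).
2. With $r$ albums, accuracy can be held at $\alpha_k+(1+o(1))\,kI/\log r$, regardless of the numbers of photos and locations (Theorem 6). The leading constant is optimal. The same bound is tight for the fraction of photos that must be deleted to give every album the top-$k$ guarantee of Yang et al. (Theorem 3).
3. For every model built from independent location cues, we find the optimal accuracy asymptotically as a function of the collection size (Theorem 7).

**Related Work.** We use the model of Yang et al. (2020), whose guarantee concerns one album and one fixed classifier. Recent defenses edit individual images and are evaluated empirically (Shi et al. 2026; Yan et al. 2026).

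The closest work on splitting is by Rekatsinas, Deshpande and Machanavajjhala (2013). They partition a fixed dataset among non-colluding parties under a prescribed disclosure function, and give hardness and approximation results. Montazeri, Houmansadr and Pishro-Nik (2017) and Takbiri et al. (2019) determine how many observations may share a pseudonym. Without added noise, their approach uses a number of pseudonyms linear in the length of the stream. Splitting has also been tested against website fingerprinting (De la Cadena et al. 2020). We know of no earlier splitting guarantee that is independent of the amount of data and holds against an adversary who knows the method.

We borrow three tools. Drawing a random level set of a distribution is the basic step of slice sampling (Neal 2003), and underlies layered entropy (Li 2025). Lemma 3 adapts variable-to-fixed parsing (Tunstall 1967) and universal integer codes (Elias 1975). Lemma 4 uses a soft-covering argument (Wyner 1975; Cuff 2013). We prove all the versions we need.

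## 2 Problem Formulation

### Geolocation Prediction from Images

A *model* consists of distributions $P_1,\dots,P_M$ on a finite set of images. The true location $t$ is uniform on $[M]$. Given $t$, the photos $X_1,\dots,X_N$ are independent with law $P_t$. Put $\bar P=\frac1M\sum_jP_j$. The posterior from one image is
$$p_x(j)=\frac{P_j(x)}{M\bar P(x)}.$$
Yang et al. rank the locations for a set of photos $A\subseteq[N]$ by the scores $S^j(A)=\sum_{i\in A}\log p_{X_i}(j)$.

Throughout, logarithms are natural, $1\le k\le M$, and $z_+=\max(z,0)$. For a nonnegative vector $v$ with mean entry $\bar v$, let $\|v\|_{(k)}$ be the sum of its $k$ largest entries. Let $\operatorname{Ent}(v)=\sum_jv_j\log(v_j/\bar v)$, with $\operatorname{Ent}(0)=0$. For $X\sim\bar P$,
$$\alpha_k=\mathbb E\,\|p_X\|_{(k)},\qquad I=\mathbb E\operatorname{Ent}(p_X).$$

### Location Privacy by Splitting into Albums

A *splitter* is a randomized rule that sees $t$ and the photos, and partitions $[N]$ into at most $r$ albums. An *adversary* is a randomized rule $G$ that sees one album, including the indices of its photos, and lists at most $k$ locations. It knows the model, $N$ and the splitter.

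**Exposure:** We measure the expected fraction of photos that lie in correctly located albums. Its optimal value is
$$E_k(r,N)=\inf_{\text{splitter}}\ \sup_G\ \mathbb E\sum_{\text{albums }A}\frac{|A|}{N}\,\mathbf 1[t\in G(A)].$$
For $r=1$, this is the best top-$k$ accuracy on the whole collection.

**Top-$k$ Guarantee:** Following Yang et al., call an album $A$ *protected* if at least $k$ locations $j\ne t$ have $S^j(A)\ge S^t(A)$. Let $\Delta_k(r,N)$ be the expected minimum fraction of photos to delete so that the rest can be partitioned into at most $r$ protected albums. Their problem is the case $r=1$. We can always split first, and then delete each album for which the list of $k$ highest scores contains $t$. Hence
$$\Delta_k(r,N)\le E_k(r,N).\tag{1}$$

**Example:** Take three locations. Each photo shows a feature shared by the true location and one of the other two, chosen uniformly. Then $\alpha_1=1/2$. A large collection is located almost surely, and protecting it by deletion costs about half its photos. Sorting it by feature into two albums gives exposure $1/2$ for every $N$, and both albums are protected.

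## 3 Statistical Hardness

We first establish what splitting cannot do, starting with the obvious baseline.

**Observation 1.** *Suppose the $P_j$ are distinct and $r$ is fixed. If the partition is independent of the location and the photos, exposure tends to 1 as $N\to\infty$.*

Indeed, albums with fewer than $\sqrt N$ photos hold at most a fraction $r/\sqrt N$ of the collection. Every other album is a large independent sample from $P_t$, on which maximum likelihood is consistent.

The remaining bounds apply to all splitters.

**Theorem 1.** *Always $E_k(r,N)\ge\alpha_k$. For every $M\geq 2$ there is a model in which $E_1(r,N)>\alpha_1$ whenever $r<2^{M-1}\le N$.*

**Definition 1 (Cue model).** Fix distributions $\mu_0\ne\mu_1$ on a finite set, where $\mu_0$ has full support. A photo is a vector $(y_1,\dots,y_M)$ of independent cues, with $y_t\sim\mu_1$ and $y_j\sim\mu_0$ for $j\neq t$. Write
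$$D=\mathrm{KL}(\mu_1\|\mu_0),\qquad b=\max_y\log\frac{\mu_1(y)}{\mu_0(y)}.$$

One may think of $y_j$ as the response of a detector for location $j$. Comparing each $P_j$ with $\mu_0^{\otimes M}$ gives
$$I\le D,\qquad \alpha_k\le ke^b/M.\tag{2}$$

**Theorem 2.** *In any cue model, let $r\ge3$ and $Z=b+\log(11r\log^2r)$. If $Z\ge kb$, then for all $M$ and $N$,*
$$E_k(r,N)\ \ge\ \frac kZ\left(D-\frac{r\log M}{N}-\frac{2b}{\log r}\right).$$

**Theorem 3.** *For all $r\ge3$, $k\geq 1$ and $I_0>0$, there are models with $I\le I_0$ and arbitrarily small $\alpha_k$ in which*
$$\liminf_{N\to\infty}\Delta_k(r,N)\ \ge\ \Big(1-\frac1{\log r}\Big)\min\Big\{1,\frac{kI_0}{\log(r\log r)}\Big\}.$$

Theorem 2 rests on the fact that no large subset of the photos carries much evidence for wrong locations. Let $y_{ij}$ be cue $j$ of photo $i$, and define
$$\Lambda_j(A)=\sum_{i\in A}\log\frac{\mu_1(y_{ij})}{\mu_0(y_{ij})},\qquad a_j(A)=\frac{(\Lambda_j(A)-\log M)_+}{|A|}\in[0,b].$$

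**Lemma 1.** *Let $r\ge3$. With probability at least $1-1/\log r$, every nonempty $A\subseteq[N]$ satisfies*
$$\sum_{j\ne t}a_j(A)\le\log\frac{11N\log r}{|A|}.$$

*Proof of Lemma 1.* Fix $t$ and a set $A$ of size $n$, and let $V=n\sum_{j\ne t}a_j(A)$. The variables $e^{\Lambda_j(A)}$, $j\ne t$, are independent with mean 1. Thus
$$\mathbb Ee^V=\prod_{j\ne t}\mathbb E\max\{1,e^{\Lambda_j(A)}/M\}\le(1+1/M)^{M-1}\le e.$$
Put $\kappa=11\log r$. By Markov's inequality, $V>n\log(\kappa N/n)$ has probability at most $e\,(n/(\kappa N))^n$. There are at most $(eN/n)^n$ sets of size $n$. The total failure probability is therefore at most
$$e\sum_{n\ge1}(e/\kappa)^n=\frac{e^2}{\kappa-e}\le\frac1{\log r}.\qquad\blacksquare$$

*Proof of Theorem 1.* The adversary can choose a uniformly random photo of the album and apply the best single-photo rule. The resulting exposure is $\alpha_k$, whatever the partition.

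For the second claim, let a photo be a uniformly random subset of $[M]$ containing $t$. Then $\alpha_1=\mathbb E[1/|X|]$. Let the adversary guess uniformly from the intersection of the album's photos. The album holding $X_i$ is then located with probability at least $1/|X_i|$.

With positive probability, all $2^{M-1}$ subsets containing $t$ occur in the collection. Some album then holds two different subsets, and its intersection is strictly smaller than one of them. On this event the adversary gains at least $1/(NM^2)$, for every splitter. ∎

*Proof of Theorem 2.* On an album with $\sum_ja_j(A)\le Z$, let the adversary list each $j$ with probability $ka_j(A)/Z$. These numbers lie in $[0,1]$ and sum to at most $k$, so they are the marginals of a random list of size at most $k$. On other albums, let it list nothing.

Set $\Sigma=\sum_A\frac{|A|}Na_t(A)\in[0,b]$. There are at most $r$ albums, so $N\Sigma\ge\Lambda_t([N])-r\log M$. Hence
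$$\mathbb E\Sigma\ge D-\frac{r\log M}N.$$
Albums of size below $N/(r\log r)$ contribute at most $b/\log r$ to $\Sigma$. The failure event of Lemma 1 contributes at most $b/\log r$ to $\mathbb E\Sigma$. Outside that event, every remaining album has $\sum_ja_j(A)\le Z$, and is located with probability $ka_t(A)/Z$. ∎

*Proof of Theorem 3.* Put $q=(r\log r)^{-1/k}$ and $\beta=\min\{1,I_0/\log(1/q)\}$. A photo is blank with probability $1-\beta$. Otherwise it is a random set that contains $t$, and contains each other location independently with probability $q$.

Compare $P_t$ with the law in which $t$, too, is included only with probability $q$. This gives $I\le\beta\log(1/q)\le I_0$ and $\alpha_k\le k/(qM)$, which is small for large $M$.

A location missing from a non-blank photo has score $-\infty$. So in a protected album, some $k$ wrong locations lie in every non-blank photo. For each of the finitely many sets of $k$ wrong locations, the fraction of photos that are non-blank and contain it tends almost surely to $\beta q^k$. In the limit, $r$ protected albums therefore omit at least a fraction $\beta(1-rq^k)=\beta(1-1/\log r)$. ∎

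## 4 Proposed Approach

We reduce splitting to a linear program for each photo. We then solve it with progressively better bounds on the number of albums.

### Labeling Photos with Sets of Locations

A *dictionary* is a family of nonempty subsets of $[M]$ that includes all singletons. Its *degree* is the largest number of its sets containing any one location. For $v\ge0$, define
$$\operatorname{cost}_k(v)=\min\Big\{\sum_Jw_J\min(k,|J|)\ :\ w\ge0,\ \sum_Jw_J\mathbf 1_J=v\Big\},$$
where $J$ ranges over the dictionary. This function is positively homogeneous and subadditive, and $\operatorname{cost}_k\le k\operatorname{cost}_1$.

Given weights $w_J(x)$ representing $p_x$, our splitter labels a photo $x$ with a set $J\ni t$, chosen independently with probability $w_J(x)/p_x(t)$. Photos with the same label form an album. A dictionary of degree $r$ produces at most $r$ albums.

**Lemma 2.** *Even if the adversary is told the label, this splitter has exposure at most $\mathbb E\sum_Jw_J(X)\min(k,|J|)$. Hence a dictionary of degree at most $r$ gives $E_k(r,N)\le\mathbb E\operatorname{cost}_k(p_X)$ for every $N$.*

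*Proof.* For $t\in J$, a given photo equals $x$ and receives label $J$ with probability
$$P_t(x)\,\frac{w_J(x)}{p_x(t)}=M\bar P(x)\,w_J(x).$$
This does not depend on $t$. So the album $A_J$, including its indices and contents, has the same law for all $t\in J$. Writing $\mathbb E_J$ for expectation under that law, the exposure is
$$\frac1M\sum_J\mathbb E_J\Big[\frac{|A_J|}N\,|J\cap G(A_J,J)|\Big]\le\frac1M\sum_J\min(k,|J|)\sum_xM\bar P(x)w_J(x).\qquad\blacksquare$$

For the level sets $T_u=\{j:v_j>u\}$ of a vector $v$, we have
$$v=\int_0^\infty\mathbf 1_{T_u}\,du,\qquad\int_0^\infty\min(k,|T_u|)\,du=\|v\|_{(k)}.\tag{3}$$

**Theorem 4.** *In every model, one splitter with at most $2^{M-1}$ albums has exposure exactly $\alpha_k$ for all $k$ and $N$.*

*Proof.* Use the dictionary of all nonempty sets, with the weights given by (3). Apply Lemma 2 and Theorem 1. ∎

Concretely, this splitter draws $u$ uniformly from $(0,p_x(t))$, and files $x$ under the set of locations whose probability exceeds $u$.

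### A Linear-Time Algorithm with Fewer Albums

To lower the degree, we cut each level set into pieces that have short descriptions. For $0<\eta\le1$, give a gap of length $z\ge1$ the price
$$\pi(z)=(1+\eta)\log z+\log(4/\eta).$$

**Lemma 3.** *For $R>1$ there is a dictionary of degree at most $4R$ such that every nonempty $T\subseteq[M]$ is a disjoint union of at most $1+|T|\,\pi(M/|T|)/\log R$ of its sets.*

*Proof.* Take all sets whose gaps between consecutive elements have total price at most $\log R$. We have
$$\sum_{z=1}^\infty e^{-\pi(z)}\le\frac\eta4\Big(1+\frac1\eta\Big)\le\frac12,$$
so at most $R2^{-s}$ sequences of $s$ gaps qualify. A set containing $j$ is determined by its gaps and the rank of $j$ in it. The degree is thus at most $\sum_{s\ge0}(s+1)R2^{-s}=4R$.

Scan $T$ in increasing order, starting a new piece whenever the next gap would exceed the budget. Each piece except the last, together with the gap after it, has price above $\log R$. Adding the wrap-around gap to the gaps of $T$ gives $|T|$ positive integers with sum $M$. By concavity, their total price is at most $|T|\pi(M/|T|)$. ∎

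**Theorem 5.** *For every model and every $r\ge5$, one splitter with $r$ albums has, for all $k$ and $N$, exposure at most*
$$\alpha_k+k\,\frac{I+2\log(I+1)+5}{\log(r/4)}.$$
*Given $p_x$ and $I$, it uses $O(M)$ arithmetic operations per photo.*

*Proof.* Draw a level set as in Theorem 4, cut it by Lemma 3 with $R=r/4$, and use the piece containing $t$ as the label.

Fix $x$. Let $f=Mp_x$ and $q_u=|\{j:f_j>u\}|/M$, so that $q$ is a probability density on $[0,\infty)$. The first piece of a set $T$ costs at most $\min(k,|T|)$, and each further piece costs at most $k$. By (3), the weights for $p_x$ cost at most
$$\|p_x\|_{(k)}+\frac k{\log R}\int q_u\,\pi(1/q_u)\,du.$$
Gibbs' inequality against the density $\eta(1+u)^{-1-\eta}$ gives
$$\int q_u\log\frac1{q_u}\,du\le\log\frac1\eta+(1+\eta)\int q_u\log(1+u)\,du.$$
The function $(1+z)\log(1+z)-z\log z$ is concave, and $f$ has mean 1. Therefore
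$$\int q_u\log(1+u)\,du=\frac1M\sum_j(1+f_j)\log(1+f_j)-1\le\operatorname{Ent}(p_x)+2\log2-1.$$
Averaged over $x$, the integral $\int q_u\pi(1/q_u)\,du$ is thus at most
$$(1+\eta)^2(I+0.39)+(2+\eta)\log(1/\eta)+\log4.$$
Take $\eta=1/(I+1)$. The first term is at most $I+2.39$, and $\eta\log(1/\eta)+\log4<2$. Lemma 2 finishes the proof. ∎

### An Asymptotically Optimal Splitter

The overhead in Theorem 5 dominates when photos are weakly informative, which is when aggregation matters most. Our main theorem removes it.

**Theorem 6.** *For every $\varepsilon>0$ there are $c>0$ and $r_0$ such that, for all $r\ge r_0$, all models, and all $k$ and $N$,*
$$E_k(r,N)\ \le\ \alpha_k+(1+\varepsilon)\frac{kI}{\log r}+k\,e^{-c\sqrt{\log r}}.$$

Fix $0<\eta\le1/10$, and set
$$\ell=\log r,\qquad B=(1-5\eta)\ell,\qquad H=e^{\sqrt\ell},\qquad\delta=e^{-\eta^2\sqrt\ell}.$$
Let $\phi(z)=z\log z-z+1$. In the rest of this section and in the Supplement, $r$ is sufficiently large in terms of $\eta$ alone.

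We use Lemma 3 for the few locations with very high probability. The next lemma, proved in the Supplement, handles the rest.

**Lemma 4.** *On $m\le\lceil H/\delta\rceil$ locations, there is a dictionary of at most $r/2$ sets such that every $g\in[0,H]^m$ satisfies*
$$\operatorname{cost}_1(g)\le\max(1,\|g\|_\infty)+\frac1B\sum_j\phi(g_j)+4\delta m+3\delta\sum_jg_j.$$

Together they give a single dictionary that serves every model.

**Lemma 5.** *For every $M$, there is a dictionary of degree at most $r$ such that every $v\ge0$ satisfies*
$$\operatorname{cost}_1(v)\le\|v\|_\infty+\operatorname{Ent}(v)/B+9\delta\|v\|_1.$$

*Proof of Lemma 5.* Cut $[M]$ into at most $1+\delta M/H$ blocks of size at most $\lceil H/\delta\rceil$. Take the dictionary of Lemma 4 on each block, together with that of Lemma 3 for $R=r/8$. The degree is at most $r$.

By homogeneity, assume $v$ has mean 1. Let $g_j=\min(v_j,H)$ and $q_u=|\{j:v_j>u\}|/M$. Since $\phi'=\log$,
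$$\operatorname{Ent}(v)=\sum_j\phi(v_j)=\sum_j\phi(g_j)+M\int_H^\infty q_u\log u\,du.\tag{4}$$

Apply Lemma 4 to $g$ on each block. Since $\|g\|_\infty\ge1$, its first term is at most $\|g\|_\infty$ on the first block, and at most $H$ on each other block. Hence
$$\operatorname{cost}_1(g)\le\|g\|_\infty+\frac1B\sum_j\phi(g_j)+8\delta M.\tag{5}$$

The vector $v-g$ is the integral of the level sets of $v$ above $H$, which we cut by Lemma 3. For $u\ge H$ we have $q_u\le1/H$, so $\pi(1/q_u)\le(1+2\eta)\log(1/q_u)$ whenever $q_u>0$. Now use $q\log(1/q)\le q\log(1/y)+y$ with $y=u^{-1-\eta}$:
$$\operatorname{cost}_1(v-g)\le(\|v\|_\infty-H)_++\frac{(1+2\eta)M}{\log R}\left[(1+\eta)\int_H^\infty q_u\log u\,du+\frac{H^{-\eta}}\eta\right].$$
For large $r$, we have $(1+2\eta)(1+\eta)/\log R\le1/B$ and $\eta B\ge1$. Also $H^{-\eta}\le\delta$. Thus
$$\operatorname{cost}_1(v-g)\le(\|v\|_\infty-H)_++\frac MB\int_H^\infty q_u\log u\,du+\delta M.$$
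Add (5) and apply (4). ∎

*Proof of Theorem 6.* Let $p=p_x$, let $h$ be its $k$th largest entry, and put $v_j=\min(p_j,h)$. Representing $p-v$ by singletons costs $\|p\|_{(k)}-kh$. By Lemma 5,
$$\operatorname{cost}_k(v)\le kh+k\operatorname{Ent}(v)/B+9k\delta.$$

We claim that $\operatorname{Ent}(v)\le\operatorname{Ent}(p)$. This is clear if $h=0$. Otherwise, use
$$\operatorname{Ent}(v)=\min_{a>0}\sum_ja\,\phi(v_j/a),$$
and take $a=\min(h,1/M)$. Each term is then at most $\phi(Mp_j)/M$:

- If $h\ge1/M$, this holds because $\phi$ increases on $[1,\infty)$.
- If $h<1/M$, the terms with $p_j\ge h$ vanish. For the others, $a\mapsto a\phi(p_j/a)$ increases for $a\ge p_j$.

Summing proves the claim, so
$$\operatorname{cost}_k(p)\le\|p\|_{(k)}+k\operatorname{Ent}(p)/B+9k\delta.$$
Average over $x$ and apply Lemma 2. Finally, choose $\eta$ with $1/(1-5\eta)\le1+\varepsilon$, and take $c=\eta^2/2$. ∎

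Once the dictionary is fixed, labeling a photo requires one linear program with at most $Mr$ variables.

## 5 Asymptotic Evaluation

We now compare the guarantees with the lower bounds.

### Worst-Case Models

Fix $k$ and $I_0>0$, and take suprema over all $N$ and all models with $I\le I_0$. Theorems 3 and 6, together with (1), show that as $r\to\infty$,
$$\sup\,(E_k-\alpha_k)\ \sim\ \sup\,(\Delta_k-\alpha_k)\ \sim\ \frac{kI_0}{\log r}.$$
The quantity $\Delta_k$ permits optimization over the whole collection against one fixed classifier. Our splitter works online against every adversary. To first order, these stronger requirements cost nothing in the worst case.

### Effect of Collection Size

For cue models, we can determine the optimum model by model, as a function of the average album size $N/r$.

**Theorem 7.** *Fix $\mu_0$, $\mu_1$, $k$ and $\rho\ge0$. For each $r$, let $M,N\to\infty$ with $r\log M/N\to\rho$. Then the lower and upper limits of $E_k(r,N)$ both equal*
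$$\frac{k\,(D-\rho)_++o(1)}{\log r}\qquad(r\to\infty).$$

*Proof.* The lower bound follows from Theorem 2.

For the upper bound, fix $0<\gamma<1$ and let $n=\lfloor(1-\gamma)(\log M)/D\rfloor$. Fill $\lfloor(1-\gamma)r\rfloor$ albums with $n$ consecutive photos each, stopping if the photos run out. Give any remaining photos to the splitter of Theorem 6, with $\lceil\gamma r\rceil$ albums.

Consider an album $A$ of $n$ consecutive photos, and put $z=(1-\gamma/2)\log M$. Changing measure to the law in which all cues follow $\mu_0$ gives
$$\Pr[t\in G(A)]\le\Pr[\Lambda_t(A)>z]+ke^z/M.$$
Both terms tend to 0 as $M\to\infty$, the first by the law of large numbers. A partly filled album is no more informative.

As $M\to\infty$ and then $r\to\infty$, the fraction of remaining photos tends to $(1-(1-\gamma)^2\rho/D)_+$. By (2) and Theorem 6, their limiting exposure is at most $(kD+o(1))/\log r$. Let $\gamma\to0$. ∎

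There is thus a transition at $(\log M)/D$ photos per album. Below it, blind splitting already works. Above it, the optimal exposure rises continuously toward $kD/\log r$, and never exceeds that level to first order, however many photos are added.

## 6 Conclusion

The privacy loss from aggregating photos can be removed without deleting or altering any of them, using a number of albums that does not grow with the collection. With $r$ albums, the worst-case loss that remains is asymptotically $kI/\log r$.

Our results have several limitations. Albums must be unlinkable, since an adversary who pools them recovers the collection. We inherit the assumptions of a uniform prior and conditionally independent photos, and exposure is an average over locations. The splitter also needs the true posterior. If a classifier is merely calibrated, meaning that its output is the law of $t$ given that output, the guarantees apply to adversaries who work from its outputs.

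Finally, the threshold $r_0$ in Theorem 6 is very large, and we have run no experiments. The upper bounds are informative for long photo streams, not for collections of a few dozen images. The slow decay in $r$ is unavoidable in general, and it remains to be seen whether real geolocation posteriors have structure that permits far fewer albums.

## Supplement

### Construction of the Dictionary for Lemma 4

We write $g$ as $W$ times the mean indicator of a random set. We choose $W$ just large enough that this set is within relative entropy $B$ of a reference law depending only on $W$. A fixed sample from the reference law can then be reweighted to represent $g$.

**The dictionary.** Let
$$W_{\max}=H+m\phi(H)/B+2\delta=e^{O(\sqrt\ell)}.$$
For each multiple $W$ of $\delta$ in $[1+\delta,W_{\max}]$, let $Q_W$ be the law of a set containing each location independently with probability $1/W$. Draw $n=\lceil r^{1-\eta/2}\rceil$ independent sets from each $Q_W$. The dictionary consists of the nonempty sets drawn and all singletons. Its size is at most $m+nW_{\max}/\delta\le r/2$.

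**Choice of $W$.** Suppose first that $g\ne0$ and that its entries are multiples of $\delta$. Put $g^*=\max(1,\|g\|_\infty)$ and $\Phi=\sum_j\phi(g_j)$. Choose a multiple $W$ of $\delta$ with
$$g^*+\Phi/B+\delta\le W\le g^*+\Phi/B+2\delta.\tag{6}$$
Write $Q=Q_W$. Let $Q'$ be the law of a set $T$ containing each $j$ independently with probability $g_j/W$. The likelihood ratio is $L=Q'/Q=\prod_jL_j$, where
$$L_j=\begin{cases}g_j,&j\in T,\\ (W-g_j)/(W-1),&j\notin T.\end{cases}$$
Since $W/(W-1)\le1+1/\delta\le H$, we have $0\le L_j\le H$. The relative entropy in coordinate $j$ is
$$d_j=\mathbb E_Q\,\phi(L_j)=\int_1^{g_j}\frac{g_j-z}{z(W-z)}\,dz\le\frac1{W-g^*}\int_1^{g_j}\frac{g_j-z}{z}\,dz=\frac{\phi(g_j)}{W-g^*}.$$
By (6), $\sum_jd_j\le B$.

**Tail of the likelihood ratio.** Let $s=\eta/\sqrt\ell$, so that $H^s=e^\eta$. For $0\le z\le H$,
$$z^{1+s}\le1+(1+s)(z-1)+s(1+s)H^s\phi(z).$$
Indeed, the two sides agree to first order at $z=1$, and the right side has the larger second derivative. Since $\mathbb E_QL_j=1$ and $1+s\le e^\eta$,
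$$\mathbb E_{Q'}L_j^s=\mathbb E_QL_j^{1+s}\le\exp(se^{2\eta}d_j).$$
Put $\Gamma=r^{1-\eta}$. We have $H\le r^\eta$ and $e^{2\eta}B\le(1-3\eta)\ell$. For each $j$ with $g_j>0$, independence and Markov's inequality give
$$Q'(L>\Gamma\mid j\in T)\le\Gamma^{-s}H^s\exp(se^{2\eta}B)\le e^{-s\eta\ell}=\delta.\tag{7}$$

**Sampling.** Let $Y=L\,\mathbf 1[L\le\Gamma]$. Then $\mathbb E_QY\le1$, and (7) gives
$$(1-\delta)\frac{g_j}W\le\mathbb E_Q\big[Y\,\mathbf 1[j\in T]\big]\le\frac{g_j}W.$$
Consider $Y$ and the variables $Y\mathbf 1[j\in T]$ with $g_j>0$. Each lies in $[0,\Gamma]$ and has mean $\mu\ge\delta/(2W_{\max})$. By the multiplicative Chernoff bound, its average over the $n$ sets drawn from $Q$ differs from $\mu$ by more than $\delta\mu$ with probability at most
$$2\exp\Big(-\frac{\delta^2n\mu}{3\Gamma}\Big)\le2\exp\big(-r^{\eta/2}e^{-O(\sqrt\ell)}\big).$$
Over all grid vectors $g$, there are at most
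$$(m+1)(H/\delta+1)^m=\exp\big(e^{O(\sqrt\ell)}\big)$$
such events. Since $e^{O(\sqrt\ell)}=r^{o(1)}$, with probability tending to 1 none of them occurs. Fix such a draw.

**The weights.** Give each sampled set $T$ the weight
$$\frac{W\,Y(T)}{(1+\delta)n},$$
and discard empty sets. The total weight is at most $W$. If $g_j>0$, the sets containing $j$ have total weight between $\frac{(1-\delta)^2}{1+\delta}g_j\ge(1-3\delta)g_j$ and $g_j$. If $g_j=0$, they have weight 0. Filling the deficits with singletons gives
$$\operatorname{cost}_1(g)\le g^*+\Phi/B+2\delta+3\delta\sum_jg_j.$$
This also holds for $g=0$.

**Rounding.** For general $g$, round each entry down to a multiple $\tilde g_j$ of $\delta$. Representing $g-\tilde g$ by singletons costs at most $\delta m$. By convexity,
$$\phi(\tilde g_j)-\phi(g_j)\le\phi(0)-\phi(\delta)=\delta\log(e/\delta)\le\delta B.$$
So rounding adds at most $\delta m$ to $\Phi/B$, and does not increase the other terms. Since $2\delta+2\delta m\le4\delta m$, the lemma follows. ∎
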